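# A short proof of the weak oracle property for folded concave penalties: The role of one Newton step

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Sun and Fine (2016) showed that a folded concave penalized likelihood in a high dimensional generalized linear model has a sparse local maximizer that is consistent under $L_\infty$ loss. The established route to such results solves the score equation by a fixed point theorem and then certifies the solution by a second order condition. We replace both parts by one inequality. Maximize the penalized likelihood over a cube around the true non-zero coefficients. A Newton step from the maximizer ends inside the cube and, unless it is zero, points uphill. It is therefore zero, and the maximizer is interior. This proves the theorem with the same rate, with at least the same probability, and without its condition on the local concavity of the penalty.

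**Keywords and phrases:** Folded concave penalties; weak oracle property; generalized linear models; local maximizer

## 1. Introduction

A genetic association study may have far more candidate markers than samples, and neighboring markers are often strongly correlated. Folded concave penalties such as SCAD (Fan and Li, 2001), MCP (Zhang, 2010) and SICA (Lv and Fan, 2009) are designed to select variables in such problems with little bias. Chen, Sun and Fine (2016) asked how these penalties should be tuned. Their answer rests on their Theorem 2, the weak oracle property: with high probability, some local maximizer of the penalized likelihood sets all unimportant coefficients to zero and estimates all important ones uniformly well. This paper gives a simpler proof of that theorem.

The weak oracle property was introduced by Lv and Fan (2009) for least squares and extended to generalized linear models by Fan and Lv (2011). The latter is the closest earlier work, and Chen, Sun and Fine generalize its conditions. Its proof finds a root of the penalized score equation by Miranda's existence theorem, which is equivalent to Brouwer's fixed point theorem. A root need not be a maximizer. The proof therefore also needs a characterization theorem for local maximizers, and an assumption that the curvature of the likelihood dominates the concavity of the penalty. Ravikumar et al. (2011) and Fan, Xue and Zou (2014) obtain related $L_\infty$ bounds by applying Brouwer's theorem to a Newton map with the Hessian fixed at the truth.

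Other arguments optimize over a restricted set. Comparing objective values on a Euclidean sphere, as in Fan and Li (2001), gives an $L_2$ bound, which carries a factor equal to the square root of the number of important covariates. The present conditions leave no room for this factor. The primal-dual witness method (Wainwright, 2009) was extended to nonconvex penalties by Loh and Wainwright (2017), and was recently applied to the Log penalty by Ghosh, Gupta and Ghosh (2026). Both of these witness arguments assume enough curvature to make the restricted problem convex.

Our proof borrows the restriction to the true support, the Newton map, the Taylor estimate and the treatment of the zero coefficients from these papers. What we add is to use the Newton step as a test direction in the first order condition for a maximum over a convex set, a textbook inequality (Bertsekas, 1999, Section 2.1). This yields stationarity, local maximality on the support and the $L_\infty$ bound together. No fixed point theorem, characterization theorem or concavity of the objective is needed.

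## 2. Theoretical results

### 2.1. Notations and problem setup

We keep the numbering of conditions used by Chen, Sun and Fine (2016). The penalty $p_\varpi$ may depend on $n$ through its tuning parameters $\varpi$.

**Condition 1.** On $[0,\infty)$ the function $p_\varpi$ is concave and continuously differentiable, with $p'_\varpi\ge0$ and $p'_\varpi(0+)>0$.

The responses $y_1,\dots,y_n$ are independent, with densities $\exp\{[y_i\theta_i-b(\theta_i)]/\phi+c(y_i,\phi)\}$ from a regular exponential family. Thus $b$ is smooth and $b''>0$. The canonical parameter is $\theta=X\beta$, where $X$ is a fixed $n\times p$ matrix whose columns satisfy $\|x_j\|_2^2=n$. Write $\mu(\theta)=(b'(\theta_i))_i$ and $\Sigma(\theta)=\mathrm{diag}\{b''(\theta_i)\}$. The penalized likelihood is

$$Q_n(\beta)=l_n(\beta)-\sum_{j=1}^p p_\varpi(|\beta_j|),\qquad l_n(\beta)=n^{-1}\{y^\top X\beta-\mathbf 1^\top b(X\beta)\}.$$

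The first $s\ge1$ true coefficients are non-zero and the rest are zero. We partition $X=(X_1,X_2)$, $\beta=(\beta_1,\beta_2)$, $\beta_0=(\beta_{01},0)$ and $\nabla=(\nabla_1,\nabla_2)$ accordingly, and put $\theta_0=X\beta_0$. Let $d_n$ be half the smallest absolute value of an entry of $\beta_{01}$, and define

$$\mathcal N_0=\{\delta\in\mathbb R^s:\|\delta-\beta_{01}\|_\infty\le d_n\},\qquad \rho_0=p'_\varpi(0+),\qquad \rho_d=p'_\varpi(d_n),$$

$$H=n^{-1}X_1^\top\Sigma(\theta_0)X_1,\qquad G=n^{-1}X_2^\top\Sigma(\theta_0)X_1,\qquad \xi=(\xi_1,\xi_2)=\nabla l_n(\beta_0).$$

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

We use the standing assumption on the responses from Fan and Lv (2011). Either they lie in a fixed interval of length $L$, or there are constants $M,v_0>0$ such that $z_i=|y_i-Ey_i|/M$ satisfies $M^2E(e^{z_i}-1-z_i)\le v_0/2$ for all $i$. The inequalities of Hoeffding and Bernstein (Fan and Lv, 2011, Proposition 4) then give

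$$P\{n^{-1}|x_j^\top(y-\mu(\theta_0))|>t\}\le2e^{-\sigma nt^2}.\tag{1}$$

In the bounded case this holds for all $t>0$, with $\sigma=2/L^2$. In the unbounded case it holds for $0<t\le1/\|x_j\|_\infty$, with $\sigma=1/(2v_0+2M)$. Chen, Sun and Fine specify their constant $\sigma$ in a supplement, which we have not seen. Our proof needs only that (1) holds for some constant $\sigma>0$.

### 2.2. The weak oracle property

Let $\eta_p=n^{(\alpha-1)/2}(\log n)^{1/2}$, and write $a_n\ll b_n$ for $a_n=o(b_n)$. The first conditions concern the dimension and the effect size.

**Condition 2.1.** $\log p=O(n^\alpha)$ and $s=O(n^\nu)$, where $0\le\alpha<1$ and $0\le\nu<1/2$.

**Condition 2.2.** $d_n\asymp n^{-\gamma_0}(\log n)^{1/2}$, where $\nu<\gamma_0<1/2$.

The next conditions concern the penalty.

**Condition 3.1.** $\rho_d\ll d_n/b_s$, with $b_s$ as in Condition 4.1.

**Condition 3.2.** $\|GH^{-1}\|_\infty\le\min\{K\rho_0/\rho_d,\ O(n^\nu)\}$ for a constant $K\in(0,1)$, where $\rho_0/0=\infty$.

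**Condition 3.3.** $\rho_0\gg\max\{n^{2\nu-2\gamma_0}\log n,\ n^{\nu-1/2}(\log n)^{1/2}\}$ and $\rho_0>\eta_p\sigma^{-1/2}(1-K)^{-1}$.

The last conditions concern the design.

**Condition 4.1.** $\|H^{-1}\|_\infty=O(b_s)$, where $b_s\ll\min\{n^{1/2-\gamma_0},\ n^{\gamma_0-\nu}(\log n)^{-1/2}\}$.

**Condition 4.2.** $\max_{\delta\in\mathcal N_0}\max_{j\le p}\lambda_{\max}\big[X_1^\top\mathrm{diag}\{|x_{ij}\,b'''((X_1\delta)_i)|\}_{i\le n}X_1\big]=O(n)$.

**Condition 4.3.** For unbounded responses, $\max_{j\le p}\|x_j\|_\infty=o(1/\eta_p)$.

Chen, Sun and Fine write Condition 2.2 with $O$. We read it as an exact order, as they do when separating the cases $d_n\gg\eta_p$, $d_n=O(\eta_p)$ and $d_n\ll\eta_p$. Condition 4.2 presupposes that the entries of $X_1\delta$ lie in the natural parameter space for $\delta\in\mathcal N_0$. By Condition 4.1, the positive semidefinite matrix $H$ is invertible and hence positive definite.

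**Theorem 1** (Weak oracle property). *Assume Conditions 1, 2.1–2.2, 3.1–3.3 and 4.1–4.3. For all large $n$, with probability at least $1-2/n$, the function $Q_n$ has a local maximizer $\hat\beta=(\hat\beta_1,\hat\beta_2)$ in $\mathbb R^p$ with*

*(a) Sparsity: $\hat\beta_2=0$;*

*(b) $L_\infty$ loss: $\|\hat\beta_1-\beta_{01}\|_\infty=o(n^{-\gamma_0}\sqrt{\log n})$.*

*Any maximizer of $Q_n(\cdot,0)$ over $\mathcal N_0$ can be taken as $\hat\beta_1$.*

Since $s\ge1$, we have $1-2/n\ge1-2[sn^{-1}+(p-s)\exp(-n^\alpha\log n)]$. Theorem 1 therefore contains Theorem 2 of Chen, Sun and Fine (2016). Their additional Condition 4.4 is discussed in Section 2.4.

### 2.3. Proof of Theorem 1

All $O$ and $o$ bounds below are non-random and uniform over the points considered, and $n$ is large.

**Step 1: The score.** Let $t_m=\{\log(2mn)/(\sigma n)\}^{1/2}$. By Condition 2.1,

$$t_s=O\big(\sqrt{\log n/n}\big),\qquad t_p=O\big(\eta_p/\sqrt{\log n}+\sqrt{\log n/n}\big).$$

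Both are $O(\eta_p)$, so by Condition 4.3 they lie in the range of (1). Since $2me^{-\sigma nt_m^2}=1/n$, the event

$$\mathcal E=\{\|\xi_1\|_\infty\le t_s,\ \|\xi_2\|_\infty\le t_p\}$$

has probability at least $1-2/n$. We work on $\mathcal E$.

For $u$ in the cube $U=[-d_n,d_n]^s$, put $\beta(u)=(\beta_{01}+u,0)$. Expand $\partial_jl_n(\beta(u))=n^{-1}x_j^\top\{y-\mu(\theta_0+X_1u)\}$ to first order at $u=0$. The remainder is $-(2n)^{-1}\sum_ix_{ij}b'''((X_1\delta)_i)(X_1u)_i^2$ for some $\delta\in\mathcal N_0$ depending on $j$ and $u$. By Condition 4.2, its absolute value is at most $C\|u\|_2^2\le Csd_n^2$ for a constant $C$. With $\varepsilon=t_s+Csd_n^2$, we obtain

$$\|\nabla_1l_n(\beta(u))+Hu\|_\infty\le\varepsilon,\qquad\|\nabla_2l_n(\beta(u))+Gu\|_\infty\le t_p+\varepsilon.\tag{2}$$

As $\varepsilon=O(n^{-1/2}\sqrt{\log n}+n^{\nu-2\gamma_0}\log n)$, Conditions 4.1 and 3.3 give, respectively,

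$$b_s\varepsilon=o(d_n),\qquad t_p+n^\nu\varepsilon=o(\rho_0).\tag{3}$$

**Step 2: The important covariates.** Let $F(u)=Q_n(\beta(u))$. For $u\in U$, every entry of $\beta_{01}+u$ has absolute value at least $d_n$. So $F$ is differentiable at $u$, and since $p'_\varpi$ is non-negative and non-increasing, the penalty contributes at most $\rho_d$ in absolute value to each partial derivative.

Let $\hat u$ maximize $F$ on the compact set $U$, and take one Newton step:

$$g=\nabla F(\hat u),\qquad v=\hat u+H^{-1}g.$$

Since $Hv=g+H\hat u$, it follows from (2), (3) and Conditions 3.1 and 4.1 that

$$\|Hv\|_\infty\le\rho_d+\varepsilon,\qquad\|v\|_\infty\le\|H^{-1}\|_\infty(\rho_d+\varepsilon)=o(d_n).\tag{4}$$

Thus $v$ is an interior point of $U$, and the segment from $\hat u$ to $v$ lies in $U$. The derivative of $F$ at $\hat u$ along this segment cannot be positive, so

$$0\ \ge\ g^\top(v-\hat u)\ =\ g^\top H^{-1}g.\tag{5}$$

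As $H$ is positive definite, $g=0$ and $\hat u=v$. Hence $\hat\beta=\beta(\hat u)$ satisfies (a) and (b), and $\hat\beta_1$ is interior to $\mathcal N_0$.

**Step 3: The unimportant covariates.** Write $G\hat u=(GH^{-1})Hv$. By (2)–(4) and Condition 3.2,

$$\|\nabla_2l_n(\hat\beta)\|_\infty\le t_p+\varepsilon+\|GH^{-1}\|_\infty(\rho_d+\varepsilon)\le K\rho_0+o(\rho_0)<\rho_0.\tag{6}$$

By continuity, every $\beta$ in a small cube centered at $\hat\beta$ satisfies $\beta_1\in\mathcal N_0$ and $|\partial_jl_n(\beta)|<p'_\varpi(|\beta_j|)$ for all $j>s$. Within that cube, moving a non-zero $\beta_j$ with $j>s$ toward zero strictly increases $Q_n$. Therefore

$$Q_n(\beta_1,\beta_2)\le Q_n(\beta_1,0)\le Q_n(\hat\beta),\tag{7}$$

and the first inequality is strict if $\beta_2\ne0$. So $\hat\beta$ is a local maximizer in $\mathbb R^p$. ∎

### 2.4. The role of the local concavity

Chen, Sun and Fine impose one more condition, which the proof above did not use. It involves the local concavity

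$$\kappa(p_\varpi,\delta)=\lim_{r\to0+}\max_{j\le s}\ \sup_{|\delta_j|-r<t_1<t_2<|\delta_j|+r}-\frac{p'_\varpi(t_2)-p'_\varpi(t_1)}{t_2-t_1}.$$

**Condition 4.4.** $\max_{\delta\in\mathcal N_0}\kappa(p_\varpi,\delta)\le\min_{\delta\in\mathcal N_0}\lambda_{\min}[n^{-1}X_1^\top\Sigma(X_1\delta)X_1]$.

One may wish to reserve the term "penalized likelihood estimator" for strict local maximizers. Under this condition, our estimator meets that requirement too.

**Proposition 1** (Strictness). *If Condition 4.4 is added to the assumptions of Theorem 1, then for large $n$ the estimator $\hat\beta$ constructed above is a strict local maximizer almost surely on $\mathcal E$.*

The proof is given in the Appendix.

The characterization of Fan and Lv (2011), quoted by Chen, Sun and Fine, lists three conditions that together suffice for a strict local maximum. The first two are $g=0$ and (6), which we have proved. The third is

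$$\kappa(p_\varpi,\hat\beta_1)<\lambda_{\min}[n^{-1}X_1^\top\Sigma(X_1\hat\beta_1)X_1].\tag{8}$$

If Condition 4.4 is strict, (8) is immediate because $\hat\beta_1\in\mathcal N_0$. If Condition 4.4 holds with equality, an example in the Appendix shows that (8) can fail with probability tending to one. Theorem 1 and Proposition 1 cover that case as well.

## 3. Conclusion and discussion

Beyond the tail bound (1), the proof of Theorem 1 uses Taylor's theorem and the existence of a maximum on a compact set. The estimates in Steps 1 and 3 are the usual ones. The saving is inequality (5), which does the work of both the fixed point theorem and the second order analysis.

The result also supports the main message of Chen, Sun and Fine (2016), that tuning acts through the two numbers $p'_\varpi(0+)$ and $p'_\varpi(d_n)$. Their Propositions 1–4, which we have not reproved, examine Conditions 3.1–3.3 for particular penalties. Condition 4.4 is a further restriction on the penalty, and Theorem 1 shows that it need not be checked.

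Like the original theorem, ours is an existence result. The cube $\mathcal N_0$ depends on the true coefficients, so the construction does not show that a given algorithm reaches $\hat\beta$.

## Appendix

Nothing in this Appendix is used in the proof of Theorem 1.

**Proof of Proposition 1.** By (7), it suffices to show that $F$ almost surely has only one maximizer on $U$. Let $k$ be the left side of Condition 4.4, and write $F=A+B$ with

$$A(u)=l_n(\beta(u))+\tfrac k2\|u\|_2^2,\qquad B(u)=-\sum_jp_\varpi(|\beta_j(u)|)-\tfrac k2\|u\|_2^2.$$

Condition 4.4 makes $A$ concave on $U$. For $j\le s$, let $I_j$ be the range of $|\beta_j(u)|$ over $U$. For each $k'>k$, the function $p'_\varpi(t)+k't$ is non-decreasing near every point of $I_j$, and hence on $I_j$. Letting $k'\downarrow k$ shows that $B$ is concave on $U$. If Condition 4.4 is strict, then $A$ is strictly concave and we are done.

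For the case of equality, suppose $F$ has two maximizers $\bar u\pm w$ with $w\neq0$. Then $F$ is constant on the segment between them, so $A=F-B$ is both concave and convex there. Put $a=X_1w\ne0$ and $\bar\theta=X\beta(\bar u)$. It follows that

$$t\mapsto\phi^{-1}\sum_i\{b(\bar\theta_i+ta_i)-b(\bar\theta_i)\}$$

is a quadratic polynomial on $[-1,1]$. This is the cumulant generating function of $\sum_ia_iY_i/\phi$, where the $Y_i$ are independent members of the family with parameters $\bar\theta_i$. That sum is therefore normal.

By the theorem of Cramér (1936), if a sum of independent non-degenerate random variables is normal, then so is each summand. Hence some $Y_i$ is normal. Every member of the family is an exponential tilt of the law of $Y_i$, and so is normal too. For every non-normal family, the maximizer is thus unique.

For a normal family, $z=n^{-1}X_1^\top y$ has a density, because $X_1$ has full column rank. Also $F(u)-F(0)=z^\top u-V(u)$ for a non-random continuous function $V$. Every maximizer of $F$ is a subgradient at $z$ of the finite convex function $z\mapsto\max_{u\in U}\{z^\top u-V(u)\}$. Such a function is differentiable almost everywhere (Rockafellar, 1970, Theorem 25.5), so the maximizer is almost surely unique. ∎

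**An example in which (8) fails.** Take the Gaussian linear model with $s=2$, $p=3$, bounded design entries, $G=0$, and

$$H=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad\beta_{01}=(2d_n,1)^\top,\qquad d_n=n^{-1/4}\sqrt{\log n}.$$

With $h=n^{-1/3}$, let $p'_\varpi(t)=\min\{2h,\ (2d_n+h-t)_+/2\}$. For large $n$, all conditions hold with $\alpha=\nu=0$, $\gamma_0=1/4$ and $b_s=1$. Both sides of Condition 4.4 equal $1/2$.

The first coordinate of any stationary point of $F$ in $U$ solves

$$u_1+\tfrac43\,p'_\varpi(2d_n+u_1)=\zeta,\qquad\zeta=(H^{-1}\xi_1)_1=O_P(n^{-1/2}).$$

The left side is strictly increasing, and it equals $(u_1+2h)/3$ on $[-3h,h]$. With probability tending to one, the only solution is $u_1=3\zeta-2h\in(-3h,h)$. At that point both sides of (8) equal $1/2$.
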